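# Dirichlet Process Truncation in Normal Mixtures: A Direct Proof of the Marginal Density Bound

Claude

*Autonomous unpublished manuscript*

Ishwaran and James bounded the $\mathcal L_1$ distance between the marginal densities of a Dirichlet process normal mixture and its stick-breaking truncation. We prove their inequality, with the known improvement of the constant from four to two, by integrating a single pointwise inequality. The proof uses no hidden variables, no conditioning and no coupling inequality. Their theorem also contains an informal exponential approximation, which is known to fail in general. We bound its relative error, which is small when the mass parameter $\alpha$ and the truncation level $N$ are suitably large together. Keeping one more term in the proof shows that the distance has exact order $\{\alpha/(\alpha+2)\}^{N}$ for a fixed $\alpha$, a fixed sample size $n\ge2$ and a nondegenerate reference distribution.

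**Key Words:** Common lower bound; $\mathcal L_1$ error; Random probability measure; Stick-breaking prior.

## 1. INTRODUCTION

The Dirichlet process (Ferguson 1973) is often made computable by truncating the series of Sethuraman (1994). The usual justification is the bound on marginal densities of Ishwaran and James (2001), whose normal mixture form is Theorem 1 of Ishwaran and James (2002). Their proof integrates out the random measure and bounds the distance between the marginals by the total variation distance between two laws for the hidden means and variances. It then introduces classification variables, matches the two models on the event that no label reaches $N$, and computes the probability of that event. The same passage to hidden variables appears in Bhadra and Daniels (2026) for enriched Dirichlet processes.

Campbell, Huggins, How, and Broderick (2019, Lemmas 4.1 and D.1) gained a factor of two and treated general discrete random measures. They bound the error by the probability that the latent draws use an atom missing from the truncation. Dong (2026, Proposition 2), who quotes the basic inequality, gave the closed form $2n\{\alpha/(1+\alpha)\}^{N-1}$ and pointed out that the customary exponential approximation can fall far below the bound it approximates.

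This article proves the inequality directly from the formulas for the two densities. Deleting the tail of the mixture decreases both marginals to the same function, and the integral of that function is explicit.

### 1.1 THE MODEL AND ITS TRUNCATION

Fix $\alpha>0$ and integers $n,N\ge1$. Let $V_1,V_2,\ldots$ be iid $\mathrm{Beta}(1,\alpha)$. Independently, let $Z_k=(\mu_k,\tau_k)$ be iid with distribution $H$ on $\Re\times(0,\infty)$. Put

$$
p_k=V_k\prod_{j<k}(1-V_j),\qquad R=1-\sum_{k<N}p_k=\prod_{k<N}(1-V_k).
$$

The weights sum to one almost surely, and $\sum_kp_k\delta_{Z_k}$ is a Dirichlet process with measure $\alpha H$ (Sethuraman 1994). Truncation sets $V_N=1$, which gives the whole remainder $R$ to the atom $Z_N$. Writing $\phi_k$ for the normal density with mean $\mu_k$ and variance $\tau_k$, the two mixture densities are

$$
f_N=\sum_{k<N}p_k\phi_k+R\,\phi_N,\qquad f_\infty=\sum_{k=1}^\infty p_k\phi_k. \tag{1.1}
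$$

The corresponding marginal densities at $\mathbf X=(X_1,\ldots,X_n)$ are

$$
m_N(\mathbf X)=\mathbb E\prod_{i=1}^nf_N(X_i),\qquad m_\infty(\mathbf X)=\mathbb E\prod_{i=1}^nf_\infty(X_i), \tag{1.2}
$$

where $\mathbb E$ averages over weights and atoms. Set

$$
B=1-\mathbb E\left\{\Big(\sum_{k<N}p_k\Big)^n\right\}.
$$

In this notation, Theorem 1 of Ishwaran and James (2002) reads

$$
\|m_N-m_\infty\|_1\le4B\approx4n\exp\{-(N-1)/\alpha\}. \tag{1.3}
$$

### 1.2 AIMS AND ORGANIZATION

Section 2.1 gives the inequality in (1.3), for all $n$, $N$, $\alpha$ and $H$, with $2B$ in place of $4B$. Its short proof is the main contribution and depends on nothing else in the article. The sign $\approx$ in (1.3) has no formal definition in the original statement, so Section 2.2 supplies error bounds for it. Section 3 gives two further uses of the argument, and Section 4 relates it to classical ideas. All proofs are in the Appendix.

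## 2. ERROR BOUNDS FOR THE MARGINAL DENSITY

### 2.1 THE BASIC INEQUALITY

**Theorem 1.** *For all $n,N\ge1$,*

$$
\int_{\Re^n}|m_N(\mathbf X)-m_\infty(\mathbf X)|\,d\mathbf X\le2\left[1-\mathbb E\left\{\Big(\sum_{k<N}p_k\Big)^n\right\}\right].
$$

*This holds in (1.1)–(1.2), with $R=1-\sum_{k<N}p_k$, for any nonnegative random weights $p_k$ summing to one and any jointly measurable random probability densities $\phi_k$.*

No independence is assumed, so the theorem also covers priors on $\alpha$ and on the parameters of $H$. The remaining results concern the model of Section 1.1, with $\alpha$ and $H$ fixed.

### 2.2 THE EXPONENTIAL APPROXIMATION

Since $\mathbb E(1-V_k)^j=\alpha/(\alpha+j)$, independence gives the well-known moments (see Ishwaran and James 2001)

$$
\rho_j:=\mathbb ER^j=\Big(\frac{\alpha}{\alpha+j}\Big)^{N-1}.
$$

**Corollary 1.** *We have $\|m_N-m_\infty\|_1\le2B\le2n\rho_1$, and*

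$$
1-\frac{n-1}{2}\Big(\frac{\alpha+1}{\alpha+2}\Big)^{N-1}\le\frac{B}{n\exp\{-(N-1)/\alpha\}}\le\exp\Big(\frac{N-1}{2\alpha^2}\Big). \tag{2.1}
$$

*For fixed $n$ and $\alpha$, the ratio in (2.1) tends to infinity with $N$.*

Thus the approximation in (1.3) has vanishing relative error when $N/\alpha^2\to0$ and $n\exp\{-(N-1)/(\alpha+2)\}\to0$. It is false as an asymptotic equivalence in $N$ alone. That failure, and the bound $2n\rho_1$, were noted by Dong (2026).

## 3. TWO EXTENSIONS OF THE ARGUMENT

### 3.1 THE EXACT RATE IN $N$

One might still hope that the right-hand side of (1.3) bounds the distance itself. To decide this, we retain the terms of (1.2) that are linear in the tail. Let $\bar\phi(x)=\mathbb E\phi_1(x)$ and

$$
c(x,y)=\mathbb E\{\phi_1(x)\phi_1(y)\}-\bar\phi(x)\bar\phi(y).
$$

**Theorem 2.** *For $n\ge2$ and $N\ge1$,*

$$
\frac{\alpha}{1+\alpha}\,\|c\|_1\,\rho_2\le\|m_N-m_\infty\|_1\le n(n-1)\rho_2 .
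$$

*Moreover, $\|c\|_1>0$ unless $H$ is a point mass.*

Let $\alpha_0=0.7959\ldots$ be the positive solution of $e^{1/\alpha}=1+2/\alpha$, and fix $n\ge2$ and a nondegenerate $H$. By Theorem 2, the inequality $\|m_N-m_\infty\|_1\le4n\exp\{-(N-1)/\alpha\}$ holds for all large $N$ if $\alpha>\alpha_0$. It fails for all large $N$ if $\alpha<\alpha_0$.

For $n=1{,}000$, $N=50$ and $\alpha=3$, Ishwaran and James (2002) report an error bound of $3.2\times10^{-4}$, computed from the approximation. Corollary 1 gives only about $1.5\times10^{-3}$. Theorem 2 gives less than $1.4\times10^{-5}$, so their figure is a valid bound.

### 3.2 POSTERIOR CLASSIFICATION

Let $\mathbf K=(K_1,\ldots,K_n)$ record the mixture components from which the observations are drawn. Denote its posteriors in the two models by $\pi_N(\mathbf K|\mathbf X)$ and $\pi_\infty(\mathbf K|\mathbf X)$.

**Corollary 2.** *For all $n,N\ge1$,*

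$$
2\Big(\frac{\alpha}{1+\alpha}\Big)^N\le\int_{\Re^n}\sum_{\mathbf K}|\pi_N(\mathbf K|\mathbf X)-\pi_\infty(\mathbf K|\mathbf X)|\,m_\infty(\mathbf X)\,d\mathbf X\le4B\le4n\rho_1 .
$$

For fixed $n$ and $\alpha$, the two sides have the same order in $N$. The rate $\exp\{-(N-1)/\alpha\}$ in Corollary 1 of Ishwaran and James (2002) should therefore be replaced by $\{\alpha/(1+\alpha)\}^{N-1}$.

## 4. DISCUSSION

Comparing two densities through a common lower bound is a classical device. It underlies the identity $\|a-b\|_1=2-2\int\min(a,b)$ associated with Scheffé (1947), and it is the analytic counterpart of the coupling inequality (Lindvall 1992). Li and Campbell (2020, Appendix D) use a pointwise comparison of densities for the posteriors of truncated network models.

The lower bound in our proof can be interpreted as the density of the data restricted to the event $\{\max_iK_i<N\}$. That event is the one used by Ishwaran and James, and the constant two is due to Campbell et al. (2019). The simplification is that the lower bound can be read off from (1.1) and integrated at once. There is no need to construct latent samples, match their distributions on an event, or transfer the comparison back to the data.

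Working with the densities also exposes the cancellation behind Theorem 2, of which we know no earlier statement. The reduction to two observations in its lower bound was used for a different finite approximation by Nguyen et al. (2020).

## APPENDIX: PROOFS

**Proof of Theorem 1:** Define

$$
g(\mathbf X)=\mathbb E\prod_{i=1}^n\ \sum_{k<N}p_k\phi_k(X_i).
$$

This is what either marginal in (1.2) becomes when the nonnegative terms with index $k\ge N$ are deleted from (1.1). Hence $g\le m_N$ and $g\le m_\infty$, so that

$$
|m_N-m_\infty|\le m_N+m_\infty-2g. \tag{A.1}
$$

Each $\phi_k$ integrates to one. By Tonelli's theorem, $m_N$ and $m_\infty$ therefore integrate to one, and $g$ integrates to $\mathbb E\{(\sum_{k<N}p_k)^n\}$. Integrating (A.1) gives the result. □

**Proof of Corollary 1:** For $0\le r\le1$, Bonferroni's inequalities give $nr-\binom n2r^2\le1-(1-r)^n\le nr$. Put $r=R$ and take expectations to obtain

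$$
n\rho_1\left\{1-\frac{n-1}{2}\Big(\frac{\alpha+1}{\alpha+2}\Big)^{N-1}\right\}\le B\le n\rho_1. \tag{A.2}
$$

With Theorem 1, this proves the first assertion. Next, with $t=1/\alpha$,

$$
\rho_1\exp\{(N-1)/\alpha\}=\exp\big[(N-1)\{t-\log(1+t)\}\big],\qquad 0<t-\log(1+t)\le t^2/2 .
$$

Combining this with (A.2) and $B\ge0$ gives (2.1). For fixed $n$ and $\alpha$, the exponential just displayed tends to infinity with $N$, while the expression in braces in (A.2) tends to one. Hence the ratio diverges. □

**Proof of Theorem 2:** Write $f_N=h+Ru$ and $f_\infty=h+Rv$, where

$$
h=\sum_{k<N}p_k\phi_k,\qquad u=\phi_N,\qquad v=\sum_{k\ge N}q_k\phi_k,\qquad q_k=V_k\prod_{j=N}^{k-1}(1-V_j).
$$

The $q_k$ sum to one and are independent of the atoms. So $u$ and $v$ both have mean $\bar\phi$, and both are independent of $(h,R)$. Expand the products in (1.2). The terms containing at most one factor $u$ or $v$ have the same expectation in the two models, namely

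$$
g_1(\mathbf X)=\mathbb E\Big\{\prod_ih(X_i)+R\sum_i\bar\phi(X_i)\prod_{j\ne i}h(X_j)\Big\}.
$$

All other terms are nonnegative, so (A.1) holds with $g_1$ in place of $g$. Since $\int h=1-R$, integration gives

$$
\|m_N-m_\infty\|_1\le2\,\mathbb E\{1-(1-R)^n-nR(1-R)^{n-1}\}\le n(n-1)\rho_2 .
$$

For the last step, the expression in braces is the chance of at least two successes in $n$ independent trials with success probability $R$. This is at most $\binom n2R^2$.

For the lower bound it suffices to take $n=2$, since integrating out $X_3,\ldots,X_n$ cannot increase the $\mathcal L_1$ distance. The same expansion then gives, almost everywhere,

$$
m_N(x,y)-m_\infty(x,y)=\rho_2\,\mathbb E\{u(x)u(y)-v(x)v(y)\}.
$$

Here $\mathbb E\{u(x)u(y)\}=\bar\phi(x)\bar\phi(y)+c(x,y)$. Distinct atoms are independent, so $\mathbb E\{v(x)v(y)\}=\bar\phi(x)\bar\phi(y)+s\,c(x,y)$, where

$$
s=\sum_{k\ge N}\mathbb Eq_k^2=\frac{2}{(\alpha+1)(\alpha+2)}\sum_{j\ge0}\Big(\frac{\alpha}{\alpha+2}\Big)^j=\frac1{1+\alpha}.
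$$

Thus $m_N-m_\infty=\{\alpha/(1+\alpha)\}\rho_2\,c$, which proves the lower bound.

Finally, suppose that $\|c\|_1=0$. Integrating $c$ over $(-\infty,t]^2$ shows that $\int_{-\infty}^t\phi_1$ has variance zero for every rational $t$. The normal law with parameter $Z_1$ is then almost surely constant, so $H$ is a point mass. □

**Proof of Corollary 2:** Let $J_N=\pi_Nm_N$ and $J_\infty=\pi_\infty m_\infty$ be the joint densities of $(\mathbf K,\mathbf X)$. When $\max_iK_i<N$, both equal $\mathbb E\prod_ip_{K_i}\phi_{K_i}(X_i)$, and this common part has mass $1-B$. As in (A.1), it follows that $\sum_{\mathbf K}\int|J_N-J_\infty|\,d\mathbf X\le2B$. Now

$$
m_\infty(\pi_N-\pi_\infty)=(J_N-J_\infty)+\pi_N(m_\infty-m_N).
$$

Take absolute values, sum over $\mathbf K$ and integrate. By Theorem 1 the result is at most $2B+2B$, and $B\le n\rho_1$ by (A.2).

For the lower bound, $\pi_N$ gives no mass to $\{K_1>N\}$. The sum over $\mathbf K$ is therefore at least $2\pi_\infty(K_1>N|\mathbf X)$. Its integral against $m_\infty$ is $2\,\mathbb E\prod_{k\le N}(1-V_k)=2\{\alpha/(1+\alpha)\}^N$. □
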